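# Asymptotically exact confidence regions for first order parameters of heavy-tailed distributions under non-negligible bias: a Müntz–Szász criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ excesses over a high threshold from a distribution with tail index $\gamma>0$ and second order parameter $\rho$. Worms and Worms (2010) built confidence regions for the Generalized Pareto parameters $(\gamma,\sigma)$, and intervals for $\gamma$, whose coverage converges to the nominal level when the bias is $o(k^{-1/2})$. We determine when such convergence is possible with a bias $O(k^{-1/2})$, if $\rho$ is only known to lie in a set $R\subset(-\infty,0]$. All scale equivariant procedures which use only the excesses and have diameter of order $k^{-1/2}$ are allowed. For the couple, it is possible if and only if $R$ is finite and $0\notin R$. For $\gamma$ alone, it is possible if and only if $S=\sum_{\rho\in R}1/|\rho|<\infty$. In particular both fail when $R$ is an interval, however short. If $R$ is bounded away from $0$, the best median length of randomized confidence sets has order $(1+\gamma)\sqrt{(1+S)/k}$ for almost every $\gamma$, whereas linear bias removal costs a factor exponential in $S$.

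## 1. Introduction

The peaks-over-threshold method describes the excesses $Y_1,\dots,Y_k$ of an i.i.d. sample over a high threshold by the Generalized Pareto Distribution (GPD)
$$G_{\gamma,\sigma}(y)=1-(1+\gamma y/\sigma)^{-1/\gamma},\qquad y\ge0,$$
where $\gamma>0$ for heavy tails. Zhang (2007) estimated $(\gamma,\sigma)$ by means of the functions
$$\log(1+\gamma y/\sigma)-\gamma\qquad\text{and}\qquad(1+\gamma y/\sigma)^{r/\gamma}-\frac1{1-r}.\tag{1}$$
Worms and Worms (2010) proved that the corresponding empirical likelihood ratio has a $\chi^2(2)$ limit for $r<1/2$, and that its profile has a $\chi^2(1)$ limit for $r<1/3$. Both theorems assume $\sqrt k\,a_k\to0$, where $a_k$ measures the error of the GPD approximation. The authors found the coverage unsatisfactory in some cases, and asked for further study of accuracy and calibration.

The assumption excludes the thresholds at which bias and standard deviation are balanced. Negligible bias is also assumed by Lu and Peng (2002), and in the bias-corrected empirical likelihood of Liang and Nolde (2026). A bias of order $k^{-1/2}$ can be removed if $\rho$ is known, or is estimated from a much larger number of order statistics (Feuerverger and Hall, 1999; Gomes and Martins, 2002; Beirlant, Joossens and Segers, 2009).

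The closest work is Zhou (2026). For $\rho$ in a compact interval, that paper constructs sets of length $O_{\mathbb P}(k^{-1/2})$ from the relative excesses, with limiting coverage *at least* nominal. It also uses the Müntz distance formula to bound the length from below when several power terms are present *simultaneously*. That bound, like those of Hall and Welsh (1984) and Drees (2001), rests on models which are hard to tell apart.

In this paper we ask whether any statistic, with any calibration, can keep the conclusion of the theorems of Worms and Worms when $\sqrt k\,a_k$ is merely bounded. Only one second order term is present, but the coverage must *converge* to the nominal level. Since conservative sets exist on compact intervals of negative $\rho$, an obstruction must be of a different kind.

We show that the limiting coverage is an analytic function of $\rho$. A bias with $\rho=0$ acts as a change of $\gamma$, and a bias with $\rho\to-\infty$ acts as a change of $\sigma$. Exact coverage for too many values of $\rho$ therefore forces the region to cover false parameters as often as the true one. The use of analyticity for similar tests is classical (Linnik, 1968), and our zero counting follows the complex-analytic proof of the Müntz–Szász theorem (Rudin, 1987, Chapter 15).

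Section 2 states the lower bounds and the matching constructions, and Section 3 gives examples. Section 4 contains the proofs, with four lemmas proved in the Appendix.

## 2. Methodology and statement of the results

### 2.1. Notations and assumptions

Let $F$ be twice differentiable with positive density near $+\infty$. Put $\bar F=1-F$ and
$$U(t)=\bar F^{-1}(1/t),\qquad A(t)=t\frac{U''(t)}{U'(t)}+1-\gamma .$$
As in Worms and Worms (2010), we assume that $\gamma>0$ and
$$A(t)\to0,\quad A\text{ has eventually constant sign},\quad |A|\text{ is regularly varying with index }\rho\le0.\tag{2}$$
The scale function is $\sigma(u)=\bar F(u)/F'(u)$. It satisfies $\sigma'(u)=\gamma+A(1/\bar F(u))$.

We condition on the number $k$ of excesses and index everything by $k$. Thus $u_k\to\infty$ is the threshold, $Y_1,\dots,Y_k$ are i.i.d. excesses over $u_k$, $\sigma_k=\sigma(u_k)$ and $a_k=A(1/\bar F(u_k))$. Under $\mathbb P_\gamma$, the $Y_i$ are i.i.d. with law $G_{\gamma,1}$.

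Fix $\alpha\in(0,1/2)$. For a nonempty set $R\subset(-\infty,0]$, let
$$S(R)=\sum_{\rho\in R}\frac1{|\rho|},\qquad \Pi(R)=\prod_{\rho\in R}\Big(1+\frac1{|\rho|}\Big).$$
Both are infinite if $0\in R$ or $R$ is uncountable.

**Definition 1.** A *region* $C_k\subset(0,\infty)^2$, or a *confidence set* $I_k\subset\mathbb R$, is a function with measurable graph of $Y_1,\dots,Y_k$ and of an independent uniform variable $\xi$. Multiplying the excesses by $c>0$ must multiply the second coordinate of $C_k$ by $c$ and leave $I_k$ unchanged.

- It is *$R$-exact* if $\mathbb P((\gamma,\sigma_k)\in C_k)$, respectively $\mathbb P(\gamma\in I_k)$, tends to $1-\alpha$ whenever $F$ satisfies (2) with $\rho\in R$, $u_k\to\infty$ and $\sqrt k\,a_k$ is bounded.
- It is *root-$k$* if, under every $\mathbb P_\gamma$, it is contained in a ball of radius $O_{\mathbb P}(k^{-1/2})$ around the true value.

A statistic with a fixed continuous limit law in all these models yields an $R$-exact procedure. No uniformity in $F$ is required. With $|I_k|$ denoting Lebesgue measure, we measure length by
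$$\mathcal L_\gamma=\limsup_{k\to\infty}\ \big(\text{smallest median of }\sqrt k\,|I_k|\text{ under }\mathbb P_\gamma\big).$$

Let $\mu$ be the standard exponential law, and $H$ the space of centred complex functions in $L^2(\mu)$. Put $T_\gamma(y)=\gamma^{-1}\log(1+\gamma y)$ and $w^\sharp(s)=\int_0^sw(v)\,dv-w(s)$. For $\operatorname{Re}r<1/2$, define
$$e_r=(e^{r\,\cdot})^\sharp,\qquad w_r(s)=\int_0^se^{-\gamma(s-v)}e^{rv}dv,\qquad h_r=w_r^\sharp=\frac{e_r-e_{-\gamma}}{r+\gamma}.$$
The last quotient is read as a derivative at $r=-\gamma$. Both $e_r$ and $h_r$ are holomorphic in $r$ with values in $H$. Up to constant factors, the functions (1) are $e_0$ and $e_r$ evaluated at $T_\gamma(y/\sigma)$.

Direct integration gives
$$\int e_re_{r'}\,d\mu=\frac1{1-r-r'},\tag{3}$$
and hence $\|h_r\|=\|w_r\|$. This is a case of the isometry of Efron and Johnstone (1990).

Given laws $Q_k$ on $(0,\infty)$, let $f_k$ be the $\mu$-density of the image of $Q_k$ under $T_\gamma$. We say that $(Q_k)$ *has score $h$* if $\sqrt k(f_k-1)\to h$ in $H$.

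**Lemma 1.** *(a) Assume (2), with $|A|$ nonincreasing if $\rho=0$. If $\sqrt k\,a_k\to\lambda\in\mathbb R$, the laws of $Y_1/\sigma_k$ have score $\lambda h_\rho$.*

*(b) If $(x_k,y_k)\to(x,y)$, the laws $G_{\gamma+x_k/\sqrt k,\,1+y_k/\sqrt k}$ have score $xh_0+ye_{-\gamma}$.*

### 2.2. Confidence regions for the couple $(\gamma,\sigma_k)$

Suppose first that $R$ is finite and $0\notin R$. The functions $h_0$, $e_{-\gamma}$ and $h_\rho$, $\rho\in R$, are linearly independent. In their span, let $\psi_R$ and $\varphi_R$ be the functions which are orthogonal to all $h_\rho$, $\rho\in R$, and satisfy
$$\langle\psi_R,h_0\rangle=\langle\varphi_R,e_{-\gamma}\rangle=1,\qquad\langle\psi_R,e_{-\gamma}\rangle=\langle\varphi_R,h_0\rangle=0.\tag{4}$$
They depend on $\gamma$. Put $g_R(y,\gamma,\sigma)=(\psi_R,\varphi_R)^t(T_\gamma(y/\sigma))$ and
$$l_R(\gamma,\sigma)=-2\log\sup\Big\{\prod_{i=1}^k kp_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_i\,g_R(Y_i,\gamma,\sigma)=0\Big\}.$$

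Let $q_1,q_2$ be the sample quantiles of orders $1/2$ and $3/4$. We use the preliminary estimators of Pickands type
$$\tilde\gamma=\max\{1/k,\ \log_2(q_2/q_1-1)\},\qquad\tilde\sigma=\tilde\gamma q_1/(2^{\tilde\gamma}-1).$$
With $c_\alpha$ the $1-\alpha$ quantile of $\chi^2(2)$, define
$$C_k^R=\big\{(\gamma,\sigma):\ l_R(\gamma,\sigma)\le c_\alpha,\ \ |\gamma-\tilde\gamma|+|\log(\sigma/\tilde\sigma)|\le k^{-1/2}\log k\big\}.$$

**Theorem 1.** *An $R$-exact root-$k$ region exists if and only if $R$ is finite and $0\notin R$. Moreover:*

*(i) If $R$ is infinite and $C_k$ is $R$-exact, then for every $\gamma>0$ and every real $y$,*
$$\mathbb P_\gamma\big((\gamma,1+y/\sqrt k)\in C_k\big)\to1-\alpha .$$

*(ii) Let $R$ be finite with $0\notin R$. Then $l_R(\gamma,\sigma_k)\to\chi^2(2)$ in law whenever (2) holds with $\rho\in R$ and $\sqrt k\,a_k$ is bounded. The region $C_k^R$ is $R$-exact and root-$k$, and in $\mathbb P_\gamma$-probability*
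$$k\,\operatorname{area}(C_k^R)\to\pi c_\alpha(1+\gamma)\,\Pi(R)\Big(1+2\gamma+\sum_{\rho\in R}(1+2|\rho|)\Big)^{1/2}.$$

### 2.3. Confidence sets for $\gamma$

For the tail index alone, some infinite sets $R$ are admissible.

**Theorem 2.** *An $R$-exact root-$k$ confidence set exists if and only if $S(R)<\infty$. Moreover:*

*(i) If $S(R)=\infty$ and $I_k$ is $R$-exact, then $\mathbb P_{\gamma+x/\sqrt k}(\gamma\in I_k)\to1-\alpha$ for every $\gamma>0$ and every real $x$, and $\mathcal L_\gamma=\infty$ for almost every $\gamma$.*

*(ii) If $S(R)<\infty$, there is a nonrandomized $R$-exact root-$k$ interval such that $\sqrt k\,|I_k|\to2z_{1-\alpha/2}(1+\gamma)\Pi(R)$ in $\mathbb P_\gamma$-probability, where $z_{1-\alpha/2}$ is the standard normal quantile.*

The constant in (ii) is the best available from a regular asymptotically linear estimator which has no asymptotic bias for $\rho\in R$. Indeed, its influence function satisfies the same linear constraints as $\psi_R$, which is their solution of least norm. This constant grows exponentially with $S(R)$. The next theorem shows that the true cost of exactness is much smaller.

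**Theorem 3.** *Let $\rho_*>0$. There are constants $0<c<C<\infty$, depending only on $\alpha$ and $\rho_*$, such that for every nonempty $R\subset(-\infty,-\rho_*]$ with $S(R)<\infty$:*

*(i) every $R$-exact confidence set has $\mathcal L_\gamma\ge c(1+\gamma)\sqrt{1+S(R)}$ for almost every $\gamma$;*

*(ii) some randomized $R$-exact root-$k$ confidence set has $\mathcal L_\gamma\le C(1+\gamma)\sqrt{1+S(R)}$ for every $\gamma$.*

When $R$ is an interval, a root-$k$ set must have some limiting coverage error. Call $I_k$ *$(R,\varepsilon)$-exact* if $\limsup_k|\mathbb P(\gamma\in I_k)-(1-\alpha)|\le\varepsilon$ in all the models of Definition 1.

**Theorem 4.** *Let $R=[\rho_1,\rho_2]$ with $\rho_1<\rho_2<0$. There are positive constants $c,C,\varepsilon_0$, depending only on $\alpha$ and $R$, such that for $0<\varepsilon\le\varepsilon_0$:*

*(i) every $(R,\varepsilon)$-exact set has $\mathcal L_\gamma\ge c(1+\gamma)\sqrt{\log(1/\varepsilon)}$ for almost every $\gamma$;*

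*(ii) some randomized $(R,\varepsilon)$-exact set has $\mathcal L_\gamma\le C(1+\gamma)\sqrt{\log(1/\varepsilon)}$ for every $\gamma$.*

**Remark 1.** The lower bounds in Theorems 1–3 use only one distribution for each $(\gamma,\rho)$. They also use only thresholds with $\sqrt k\,a_k\to\lambda$, where $\lambda$ ranges over an arbitrarily short interval. Knowing the sign of the bias, or a small positive bound on $\sqrt k\,|a_k|$, therefore does not help.

**Remark 2.** Definition 1 excludes the sample size $n$ and the data below the threshold. Some such restriction is needed in a statement about fixed $F$. Those data allow $\rho$ to be estimated. Also, if $k\sim n\bar F(u_k)$ and $\sqrt k\,a_k\to\lambda\ne0$, then $-\log k/(2\log(n/k))\to\rho$.

The obstruction does persist for procedures of Hill type, and for all procedures once $F$ may vary with $n$. To state this, note that a function $A$ determines a distribution through
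$$U(1)=0,\qquad U'(t)=t^{\gamma-1}\exp\int_1^tA(v)\frac{dv}v.\tag{5}$$

**Proposition 1.** *Let $R\subset(-\infty,0)$ with $S(R)=\infty$.*

*(a) Theorem 2(i) holds for $R$-exact sets which are arbitrary functions of the ratios $Y_i/u_k$. Here $\mathbb P_\gamma$ is to be read as the exact Pareto model, in which the ratios have law $G_{\gamma,\gamma}$.*

*(b) Fix $\gamma>0$ and $k=k_n\to\infty$ with $k\le n$. Let $F_{n,\lambda,\rho}$ be given by (5) with $A(t)=\lambda k^{-1/2}(kt/n)^\rho\,\mathbf 1\{t>n/k\}$, and let $I_n$ be any set computed from a whole sample of size $n$. Suppose that $\mathbb P(\gamma\in I_n)\to1-\alpha$ under $F_{n,\lambda,\rho}$ for all $\rho\in R$ and $0<\lambda<1$. Then, for every real $x$, the same limit holds under $F_{n,x,0}$, whose tail index is $\gamma+x/\sqrt k$.*

## 3. Examples

**Fréchet distributions.** For $F(x)=\exp(-x^{-1/\gamma})$, we have $A(t)\sim(\gamma-1)/(2t)$ if $\gamma\ne1$, and $A(t)\sim-1/(6t^2)$ if $\gamma=1$. The set $R=\{-1,-2\}$ covers the whole family, and $\Pi(R)=3$. Exact root-$k$ regions and intervals therefore exist.

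**Burr distributions.** For $\bar F(x)=(1+x^{-\rho/\gamma})^{1/\rho}$, we have $A(t)=(\gamma+\rho)/(t^{-\rho}-1)$. By Remark 1, no root-$k$ procedure is exact under bounded bias on this family, even if it is known that $-1.01\le\rho\le-0.99$. The two families simulated by Worms and Worms thus fall on opposite sides of the criterion.

**Discrete sets.** For $R=\{-j^2:j\ge1\}$, there is an exact root-$k$ interval, with $\Pi(R)=\sinh(\pi)/\pi$, but no exact root-$k$ region. For $R=\{-j:j\ge1\}$, there is neither. For $m$ points in $[-2,-1]$, linear bias removal multiplies the length by at least $(3/2)^m$, while the optimal factor has order $\sqrt m$.

## 4. Proofs

We begin with Theorem 2, since the two propositions behind it serve for all the other results.

### 4.1. Proof of Theorem 2

Let $D(R)=\sum_{\rho\in R}\log\big(1+1/(2|\rho|)\big)$. It is infinite exactly when $S(R)$ is.

**Proposition 2.** *Let $I_k$ be an $R$-exact confidence set, or the section $\{g:(g,1)\in C_k\}$ of an $R$-exact region. For every $\gamma>0$ and every real $x$,*
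$$\limsup_k\big|\mathbb P_{\gamma+x/\sqrt k}(\gamma\in I_k)-(1-\alpha)\big|\le\frac{4e\,|x|}{(1+\gamma)\sqrt{1+D(R)}}.$$

**Proposition 3.** *Let $S(R)<\infty$. There is a real function $\psi_R\in H$, continuous in $\gamma$, which is orthogonal to $h_\rho$ for all $\rho\in R$ and has norm $(1+\gamma)\Pi(R)$. There is also a scale invariant estimator $\hat\gamma_R$ such that, under every $\mathbb P_\gamma$,*
$$\sqrt k(\hat\gamma_R-\gamma)=k^{-1/2}\sum_{i=1}^k\psi_R(T_\gamma(Y_i))+o_{\mathbb P}(1).\tag{6}$$

If $(Q_k)$ has score $h$, then $\sqrt k(\sqrt{f_k}-1)\to h/2$ in $L^2(\mu)$. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Example 6.7) then give the following standard fact.

**(LC)** The laws $Q_k^{\otimes k}$ are contiguous to $\mathbb P_\gamma$. For real $\phi_1,\dots,\phi_m\in H$, the vector $\big(k^{-1/2}\sum_i\phi_j(T_\gamma(Y_i))\big)_j$ converges under $Q_k^{\otimes k}$ to the normal law with means $\langle\phi_j,h\rangle$ and covariances $\langle\phi_j,\phi_{j'}\rangle$.

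When proving exactness we may always pass to a subsequence along which $\sqrt k\,a_k$ converges.

The first claim of (i) is Proposition 2 with $D(R)=\infty$. The second follows from Lemma 3 of the Appendix, with $\delta=1/2-\alpha$ and $M$ arbitrarily large.

For (ii), Lemma 1, (LC) and Proposition 3 show that $\sqrt k(\hat\gamma_R-\gamma)\to\mathcal N(0,(1+\gamma)^2\Pi(R)^2)$ in every model of Definition 1, and under $\mathbb P_\gamma$. The interval with endpoints $\hat\gamma_R\pm z_{1-\alpha/2}(1+\tilde\gamma)\Pi(R)/\sqrt k$ therefore has the stated properties. ∎

### 4.2. Proof of Proposition 2

#### 4.2.1. The coverage as an analytic function

Fix $\gamma$. Let $\phi_k(s_1,\dots,s_k)$ be the probability that $\gamma\in I_k$, given that $T_\gamma(Y_i)=s_i$ for all $i$. For $h\in H$, set
$$b_k(h)=\int\big(\phi_k-(1-\alpha)\big)\prod_{i=1}^k\Big(1+\frac{h(s_i)}{\sqrt k}\Big)\,d\mu^{\otimes k}.\tag{7}$$
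This is a continuous polynomial on $H$. Since $h$ is centred, the Cauchy–Schwarz inequality gives
$$|b_k(h)|\le(1+\|h\|^2/k)^{k/2}\le\exp(\|h\|^2/2).\tag{8}$$
By Cauchy's estimate on complex lines, the $b_k$ are Lipschitz on each ball of $H$, uniformly in $k$. Hence, if $(Q_k)$ has score $h$,
$$Q_k^{\otimes k}(\gamma\in I_k)-(1-\alpha)=b_k\big(\sqrt k(f_k-1)\big)=b_k(h)+o(1).\tag{9}$$

As $H$ is separable, every subsequence of $(b_k)$ has a further subsequence converging pointwise on $H$. Let $b$ be any such limit. It is continuous and satisfies $|b(h)|\le\exp(\|h\|^2/2)$. By Montel's theorem, $b(\lambda h_r)$ is holomorphic in $\lambda\in\mathbb C$ and in $r$ for $\operatorname{Re}r<1/2$.

For $\rho\in R$, define $F$ by (5), with $A(t)=t^\rho$ if $\rho<0$ and $A(t)=1/(1+\log t)$ if $\rho=0$. Given $\lambda>0$, choose $u_k$ so that $\sqrt k\,a_k=\lambda$ for large $k$. By equivariance, the coverage probability equals the probability that $\gamma\in I_k$ when the data are $Y_i/\sigma_k$.

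Exactness, Lemma 1(a) and (9) now give $b(\lambda h_\rho)=0$. An entire function which vanishes on an interval is zero, so
$$b(\lambda h_\rho)=0\qquad\text{for all }\lambda\in\mathbb C,\ \rho\in R.\tag{10}$$

#### 4.2.2. Counting zeros

On the half-plane $\Omega=\{\operatorname{Re}r<1/4\}$ we have $|w_r(s)|\le e^{s/4}/(\gamma+1/4)$. Therefore $\|h_r\|^2\le32/(1+\gamma)^2$, and
$$|b(\lambda h_r)|\le\exp\big(16|\lambda|^2/(1+\gamma)^2\big),\qquad r\in\Omega.\tag{11}$$

For $\rho\le0$, the map $r\mapsto(r-\rho)/(1/2-\rho-r)$ sends $\Omega$ conformally onto the unit disc. Its modulus at $r=0$ is $2|\rho|/(1+2|\rho|)$. By (10) and Schwarz's lemma, we may divide $b(\lambda h_r)$ by these maps for finitely many distinct $\rho\in R$ without losing the bound (11). Evaluating at $r=0$ and exhausting $R$, we obtain
$$|b(\lambda h_0)|\le\exp\big(16|\lambda|^2/(1+\gamma)^2-D(R)\big),\qquad\lambda\in\mathbb C.$$

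If $D(R)=\infty$, then $b(\lambda h_0)$ vanishes identically. Otherwise put $M_0=(1+\gamma)\sqrt{1+D(R)}/4$. On the disc $|\lambda|\le M_0$, the function $b(\lambda h_0)$ is bounded by $e$, and it vanishes at $0$ by (10). Schwarz's lemma gives $|b(xh_0)|\le e|x|/M_0$ for $|x|\le M_0$.

This holds for every limit $b$, so Lemma 1(b) and (9) prove the proposition for $|x|\le M_0$. For $|x|>M_0$ the stated bound exceeds $1$. ∎

### 4.3. Proof of Proposition 3

Suppose first that $R$ is finite, and take $\psi_R$ from (4). Its norm is computed in Lemma 2. Write $\theta_0=(\gamma,1)$ and $\bar g_k(\theta)=k^{-1}\sum_ig_R(Y_i,\theta)$.

The function $g_R(y,\theta)$ is smooth in $\theta$. Locally uniformly in $\theta$, it and its first two derivatives are bounded by a constant times a power of $1+\log(1+y)$. Differentiating $\int g_R(y,\theta)\,dG_\theta(y)=0$ and using (4) shows that its derivative at $\theta_0$ has mean $-\mathrm{Id}$. Taylor's formula gives
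$$\bar g_k(\theta)=\bar g_k(\theta_0)-(\theta-\theta_0)+O_{\mathbb P}(k^{-1}\log^2k),\tag{12}$$
uniformly on $\mathcal B_k=\{\|\theta-\theta_0\|\le2k^{-1/2}\log k\}$, and uniformly for $\gamma$ in compact sets.

Under $\mathbb P_\gamma$, the quantiles $q_1,q_2$ are smooth functions of $\gamma$ and of two standard exponential sample quantiles. Hence $(\tilde\gamma,\tilde\sigma)-\theta_0=O_{\mathbb P}(k^{-1/2})$, again uniformly on compact sets. Let $\hat\gamma_R$ be $\tilde\gamma$ plus the first coordinate of $\bar g_k(\tilde\gamma,\tilde\sigma)$. Then (12) gives (6), with the same uniformity.

Now let $R$ be infinite, and let $R^{(j)}$ consist of its first $j$ points in some enumeration. For $j\le j'$, the defining constraints show that $\psi_{R^{(j')}}-\psi_{R^{(j)}}$ is orthogonal to $\psi_{R^{(j)}}$. Thus
$$\|\psi_{R^{(j')}}-\psi_{R^{(j)}}\|^2=(1+\gamma)^2\big(\Pi(R^{(j')})^2-\Pi(R^{(j)})^2\big).$$
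So $\psi_{R^{(j)}}$ converges in $H$, locally uniformly in $\gamma$, to a function $\psi_R$ with the stated properties.

Choose increasing integers $k_j$ such that, for $k\ge k_j$ and $\gamma\in[1/j,j]$, the remainder in (6) for $R^{(j)}$ exceeds $1/j$ in absolute value with probability at most $1/j$. Setting $\hat\gamma_R=\hat\gamma_{R^{(j)}}$ for $k_j\le k<k_{j+1}$ proves (6). ∎

### 4.4. Proof of Theorem 1

**Part (i).** Let $b$ be a limit as in Section 4.2.1, for the section of $C_k$. If $R$ is infinite and bounded, it has an accumulation point, and the identity theorem extends (10) to all $\rho\le0$. Whether or not $R$ is bounded, (10) therefore holds along a sequence $\rho_j\to-\infty$.

By (3), $\|e_{\rho_j}\|\to0$. Hence
$$-(\rho_j+\gamma)h_{\rho_j}=e_{-\gamma}-e_{\rho_j}\to e_{-\gamma}\quad\text{in }H,$$
and continuity gives $b(\lambda e_{-\gamma})=0$ for all $\lambda$.

By equivariance, the probability in (i) equals the probability that $(\gamma,1)\in C_k$ for a GPD sample with scale $(1+y/\sqrt k)^{-1}$. These laws have score $-ye_{-\gamma}$, so (9) proves (i). In particular $C_k$ is not root-$k$.

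If $0\in R$, Proposition 2 and Lemma 3 show that the section of an $R$-exact region has $\mathcal L_\gamma=\infty$ almost everywhere. Again the region is not root-$k$.

**Part (ii).** Let $B$ be the Gram matrix of $(\psi_R,\varphi_R)$, and write $g_i=g_R(Y_i,\theta)$. Under $\mathbb P_\gamma$, the bounds of Section 4.3 give, uniformly on $\mathcal B_k$ and for some constant $d$,
$$\bar g_k=O_{\mathbb P}(k^{-1/2}\log k),\qquad k^{-1}\sum g_ig_i^t=B+O_{\mathbb P}(k^{-1/2}\log k),\qquad\max_i\|g_i\|=O_{\mathbb P}(\log^dk).$$

We use the dual formula $l_R=2\sup_v\sum_i\log(1+v^tg_i)$ (Owen, 1990). For $\|v\|\le k^{-1/2}\log^2k$, the sum equals $kv^t\bar g_k-kv^tBv/2+o_{\mathbb P}(1)$ uniformly. With probability tending to one it is negative on the boundary of this ball, so by concavity the supremum is attained inside.

Put $Z_k=\sqrt k\,\bar g_k(\theta_0)$. Then (12) yields, uniformly on $\mathcal B_k$,
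$$l_R(\theta)=\big(Z_k-\sqrt k(\theta-\theta_0)\big)^tB^{-1}\big(Z_k-\sqrt k(\theta-\theta_0)\big)+o_{\mathbb P}(1).$$
With probability tending to one, the neighbourhood of $(\tilde\gamma,\tilde\sigma)$ used in $C_k^R$ lies in $\mathcal B_k$ and contains any given ball of radius $O(k^{-1/2})$ around $\theta_0$. Thus $C_k^R$ is root-$k$, and $k\operatorname{area}(C_k^R)\to\pi c_\alpha\sqrt{\det B}$. The determinant is given by Lemma 2.

Finally, $\psi_R$ and $\varphi_R$ are orthogonal to $h_\rho$ for $\rho\in R$. By Lemma 1 and (LC), applied to the data $Y_i/\sigma_k$, the expansion remains valid and $Z_k\to\mathcal N(0,B)$ in every model of Definition 1. This proves the $\chi^2(2)$ limit and exactness. ∎

### 4.5. Proof of Theorem 3

**Part (i).** We have
$$D(R)\ge\sum_{\rho\in R}\frac1{1+2|\rho|}\ge\frac{\rho_*}{1+2\rho_*}\,S(R).$$
Let $\delta=(1/2-\alpha)/2$. By Proposition 2, Lemma 3 applies with $M=\delta\sqrt{1+D(R)}/(4e)$. This gives (i).

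**Part (ii).** We remove the bias linearly within small blocks of $R$, and then test exactly whether at least one block gives an unbiased estimator.

Enumerate $R$, and close a block each time its sum of $1/|\rho|$ reaches $1$. This partitions $R$ into blocks $R_1,\dots,R_m$, the last of which may be infinite, with
$$m\le1+S(R),\qquad\Pi(R_j)\le\kappa:=\exp(1+1/\rho_*).$$
Put $\eta=\min(\alpha,1/10)$ and $L=65\kappa\sqrt m/\eta$, and define
$$X_k(g)=\frac{\sqrt k\,(\hat\gamma_{R_j}-g)_{j\le m}}{(1+\tilde\gamma)L},\qquad\Sigma_\gamma=\frac{(\langle\psi_{R_j},\psi_{R_{j'}}\rangle)_{j,j'\le m}}{(1+\gamma)^2L^2}.$$
The matrix $\Sigma_\gamma$ is continuous in $\gamma$, and $\operatorname{tr}\Sigma_\gamma\le(\eta/65)^2$.

With $K$ and $K_\Sigma$ as in Lemma 4, set
$$p_\Sigma(x)=(1-\alpha)\Big(1-\frac{K_\Sigma(x)}{1+\eta}\Big),\qquad I_k=\big\{g:\ \xi\le p_{\Sigma_{\tilde\gamma}}(X_k(g))\big\}.$$
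For the matrices considered, $-\eta\le K_\Sigma\le1+\eta$, so $0\le p_\Sigma\le1$.

*Exactness.* Let $\rho\in R$ and $\sqrt k\,a_k\to\lambda$. By (LC) and Proposition 3, $X_k(\gamma)$ converges in law to $X\sim\mathcal N(\nu,\Sigma_\gamma)$, where $\nu_j=0$ for the block containing $\rho$. Lemma 4 gives $\mathbb EK_{\Sigma_\gamma}(X)=K(\nu)=0$. Since $p$ is bounded and jointly continuous, the coverage tends to $\mathbb Ep_{\Sigma_\gamma}(X)=1-\alpha$.

*Length.* Under $\mathbb P_\gamma$ we have $\nu=0$. Consider the event
$$\{\|X_k(\gamma)\|\le\eta e^{-2},\ \ \xi>4\eta\}.$$
By Chebyshev's inequality for $X$, the lower limit of its probability is at least $1-e^4/65^2-0.4>1/2$.

Write $X_k(g)=X_k(\gamma)-t\mathbf 1$, where $t=\sqrt k(g-\gamma)/((1+\tilde\gamma)L)$. On this event, if $|t|\ge\eta^{-1/2}$, Lemma 4 gives $K(X_k(g))\ge1-2\eta$. Then $p_{\Sigma_{\tilde\gamma}}(X_k(g))\le4\eta<\xi$, so $g\notin I_k$. Therefore $\mathcal L_\gamma\le2\eta^{-1/2}(1+\gamma)L$, which is the required bound.

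*Root-$k$ diameter.* Compute this set from one half of the excesses and the interval of Theorem 2(ii) from the other half, both at level $\sqrt{1-\alpha}$. Their intersection is $R$-exact by independence. It is root-$k$, and it satisfies the length bound with a larger constant. ∎

### 4.6. Proof of Theorem 4

**Part (i).** Using $A(t)=\pm t^\rho$ in Section 4.2.1, we get $|b(xh_\rho)|\le\varepsilon$ for all real $x$ and all $\rho\in R$.

Let $\omega>0$ be the harmonic measure of $R$ in $\Omega\setminus R$, seen from $0$. The two-constants theorem (Ransford, 1995, Section 4.3) states that a holomorphic function bounded by $N$ on $\Omega$ and by $\varepsilon$ on $R$ has modulus at most $\varepsilon^\omega N^{1-\omega}$ at $0$. By (11),
$$|b(xh_0)|\le\varepsilon^\omega\exp\big(16x^2/(1+\gamma)^2\big).$$
This is at most $\varepsilon^{\omega/2}$ when $|x|\le(1+\gamma)M$, where $M^2=\omega\log(1/\varepsilon)/32$. For small $\varepsilon$, Lemma 3 applies with $\delta=(1/2-\alpha)/2$ and proves (i).

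**Part (ii).** By (14) below, for $\rho\in R$ one of the asymptotic biases of $\hat\gamma_{\{\rho_1\}}$ and $\hat\gamma_{\{\rho_2\}}$ is nonnegative and the other is nonpositive. Take the interval between these two estimators, and extend it on each side by
$$(1+\tilde\gamma)(1+1/|\rho_2|)\sqrt{2\log(1/\varepsilon)/k}.$$
It misses $\gamma$ on each side with limiting probability at most $\varepsilon/2$, and its median length has the required order. Replacing it by the empty set when $\xi\le\alpha$ makes it $(R,\varepsilon)$-exact. ∎

### 4.7. Proof of Proposition 1

**Part (a).** Fix $\gamma$ and remove $-\gamma$ from $R$, which leaves $S(R)=\infty$. For $\rho\in R$, take $U(t)=t^\gamma\exp(t^\rho/\rho)$. Then $A(t)\sim(1+\rho/\gamma)t^\rho$ and $\sigma(u)=u(\gamma+\bar F(u)^{-\rho})$.

Choose $u_k$ with $\sqrt k\,\bar F(u_k)^{-\rho}=\gamma\lambda>0$, and let $Q_k$ be the law of $Y_1/(\gamma u_k)$. Its reciprocal hazard rate is $(1+\gamma z)\big(1+\lambda k^{-1/2}\bar Q_k(z)^{-\rho}\big)$. The proof of Lemma 1 shows that its score is $\lambda e_\rho$.

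Under the Pareto model with index $\gamma+x/\sqrt k$, the same variable has score $xh_0+(x/\gamma)e_{-\gamma}=(x/\gamma)e_0$. Since $\|e_r\|^2\le2$ on $\Omega$, Section 4.2 applies with $e_r$ in place of $h_r$ and gives $b(\lambda e_0)=0$ for all $\lambda$. We conclude by (9) and Lemma 3.

**Part (b).** Let $s_*=\log(n/k)$. The law $F_{n,\lambda,\rho}$ agrees with $G_{\gamma,1}$ on $\{T_\gamma\le s_*\}$. Beyond that point, its likelihood ratio is $f_k(T_\gamma-s_*)$, where $\sqrt k(f_k-1)\to\lambda h_\rho$ by the proof of Lemma 1.

Replace the product in (7) by
$$\prod_{i\le n}\big(1+k^{-1/2}h(s_i-s_*)\mathbf 1\{s_i>s_*\}\big).$$
Each factor has mean $1$ and squared norm $1+\|h\|^2/n$. Thus the exponential bound (8) and the approximation (9) still hold, and Section 4.2 gives $b(xh_0)=0$ for all $x$. ∎

## 5. Conclusion

For equivariant procedures based on the excesses, the condition $\sqrt k\,a_k\to0$ of Worms and Worms cannot be relaxed to $\sqrt k\,a_k=O(1)$ on any interval of values of $\rho$ while keeping both the limiting level and the rate $k^{-1/2}$. This holds for every choice of estimating equations and of calibration. The relaxation is possible precisely on finite sets of negative values for the couple, and on sets with $\sum1/|\rho|<\infty$ for the tail index.

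The sets in Theorems 3(ii) and 4(ii) serve to show that the lower bounds have the right order, and are not proposed for practical use. We have not determined the best constants in those theorems, nor whether nonrandomized intervals attain the order in Theorem 3.

## 6. Appendix

*Proof of Lemma 1.* We treat both cases together, taking $y_k=0$ in (a) and $(\lambda,\rho)=(x,0)$ in (b). The reciprocal hazard rate of $Q_k$ equals $1+y_k/\sqrt k$ at $0$. Its derivative at $z$ has the form $\gamma+\eta_k(s)$, where $s=T_\gamma(z)$.

In (b), $\eta_k=x_k/\sqrt k$. In (a), $\eta_k(s)=A(t_k/\bar Q_k(z))$ with $t_k=1/\bar F(u_k)$. In both cases $\sup|\eta_k|=O(k^{-1/2})$; in (a) this follows from Potter's bounds if $\rho<0$ and from monotonicity if $\rho=0$.

Write the reciprocal hazard rate as $(1+\gamma z)(1+W_k(s))$. Then
$$W_k(s)=e^{-\gamma s}\Big(\frac{y_k}{\sqrt k}+\int_0^se^{\gamma v}\eta_k(v)\,dv\Big),\qquad f_k(s)=\frac1{1+W_k(s)}\exp\int_0^s\frac{W_k}{1+W_k}.$$
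In particular $\sup|W_k|=O(k^{-1/2})$ and $\bar Q_k(z)\to e^{-s}$. By regular variation, $\sqrt k\,\eta_k(s)\to\lambda e^{\rho s}$. Hence $\sqrt k\,W_k$ converges boundedly to $w=ye^{-\gamma\,\cdot}+\lambda w_\rho$.

It follows that $\sqrt k(f_k-1)\to w^\sharp$ pointwise. For large $k$ this sequence is dominated by a multiple of $(1+s)e^{s/4}$, which belongs to $L^2(\mu)$. ∎

**Lemma 2.** *Let $R\subset(-\infty,0)$ be finite, and let $B$ be the Gram matrix of $(\psi_R,\varphi_R)$. Then*
$$\|\psi_R\|=(1+\gamma)\Pi(R),\qquad\det B=\|\psi_R\|^2\Big(1+2\gamma+\sum_{\rho\in R}(1+2|\rho|)\Big),\tag{13}$$
*and, for real $r\le0$,*
$$\langle\psi_R,h_r\rangle=\frac{1+\gamma}{(1-r)(1+\gamma-r)}\prod_{\rho\in R}\frac{(1-\rho)(r-\rho)}{|\rho|(1-\rho-r)}.\tag{14}$$

*Proof.* By continuity in $\gamma$, we may assume $-\gamma\notin R$. Let $R'=R\cup\{-\gamma\}$, and let $P$ be the orthogonal projection onto the span of the $e_\rho$, $\rho\in R'$. In view of (3), the Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2) reads
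$$\|e_r-Pe_r\|^2=\frac1{1-2r}\prod_{\rho\in R'}\Big(\frac{r-\rho}{1-r-\rho}\Big)^2 .$$
Taking $r=0$ gives
$$\|\psi_R\|^{-1}=\|h_0-Ph_0\|=\gamma^{-1}\|e_0-Pe_0\|=\big((1+\gamma)\Pi(R)\big)^{-1}.$$

Next, $\det B=\|\psi_R\|^2\|P\varphi_R\|^2$. For $\rho\in R'$ we have $\langle\varphi_R,e_\rho\rangle=1=\lim_{r\to-\infty}\langle|r|e_r,e_\rho\rangle$. So $P\varphi_R=\lim|r|Pe_r$, and the distance formula gives $\|P\varphi_R\|^2=\sum_{\rho\in R'}(1-2\rho)$. This proves (13).

Finally, by (3), $\langle\psi_R,e_r\rangle$ is a polynomial in $r$ of degree at most $\#R'$, divided by $(1-r)\prod_{\rho\in R'}(1-\rho-r)$. It vanishes on $R'$, which determines it up to a constant. Dividing by $r+\gamma$ and using $\langle\psi_R,h_0\rangle=1$ gives (14). ∎

The next lemma combines the identity of Pratt (1961) with the averaging argument of Bahadur (1964). It uses neither invariance nor the particular form of $\mathbb P_\gamma$.

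**Lemma 3.** *Let $M>0$ and $0<\delta\le1/2$. Suppose that $\liminf_k\mathbb P_{\gamma+x/\sqrt k}(\gamma\in I_k)\ge1/2+\delta$ for all $\gamma>0$ and $|x|\le(1+\gamma)M$. Then $\mathcal L_\gamma\ge4\delta(1+\gamma)M$ for almost every $\gamma$.*

*Proof.* Suppose not. Then there are $\gamma_1>0$, a number $L$ and a bounded set $J\subset[\gamma_1,\infty)$ of positive measure such that, with $M_1=(1+\gamma_1)M$, we have $\mathcal L_\gamma<L<4\delta M_1$ on $J$. For each $\gamma\in J$ and all large $k$,
$$\int_{-M_1}^{M_1}\mathbb P_\gamma(\gamma-x/\sqrt k\in I_k)\,dx\le\mathbb E_\gamma\min(\sqrt k\,|I_k|,2M_1)\le L/2+M_1.$$
Integrate the left side over $J$. The upper limit of the result is at most $|J|(L/2+M_1)$.

On the other hand, substitute $g=\gamma-x/\sqrt k$, and note that $|J\,\triangle\,(J-x/\sqrt k)|\to0$. Fatou's lemma shows that the lower limit is at least $|J|\,2M_1(1/2+\delta)$. Hence $L\ge4\delta M_1$, a contradiction. ∎

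The last lemma yields an exactly similar test that one of $m$ correlated normal means is zero. Other similar tests for products of means are given by Miles and Chambaz (2021). Unbiased estimation of entire functions of a normal mean, used in part (b), is a known device; see Stefanski (1989).

**Lemma 4.** *Define an entire function on $\mathbb C^m$ by*
$$K(z)=\frac{m^m}{(m-1)!}\int_0^1\prod_{j=1}^m\big(vz_j^2e^{-vz_j^2}\big)\frac{dv}v .$$

*(a) On $\mathbb R^m$, $K$ takes values in $[0,1]$, is $e^2$-Lipschitz, and vanishes whenever a coordinate does. For real $t\neq0$, $K(t\mathbf 1)\ge1-t^{-2}$.*

*(b) Let $Z\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le1/32$, and put $K_\Sigma(x)=\mathbb EK(x+iZ)$ for $x\in\mathbb R^m$. Then $K_\Sigma(x)$ is real and jointly continuous in $(\Sigma,x)$, and $|K_\Sigma-K|\le65\sqrt{\operatorname{tr}\Sigma}$. If $X\sim\mathcal N(\nu,\Sigma)$, then $\mathbb EK_\Sigma(X)=K(\nu)$.*

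*Proof.* Let $\Gamma_m$ be a sum of $m$ independent standard exponential variables. For real $x\ne0$,
$$K(x)=\frac{\prod_jx_j^2}{(\|x\|^2/m)^m}\,\mathbb P(\Gamma_m\le\|x\|^2).$$
The arithmetic–geometric mean inequality gives $0\le K\le1$, and Markov's inequality gives the bound on the diagonal.

For $z=x+iy$ we have $\operatorname{Re}z_j^2=|z_j|^2-2y_j^2$. Therefore
$$|K(x+iy)|\le e^{2\|y\|^2}K(|z_1|,\dots,|z_m|)\le e^{2\|y\|^2}.\tag{15}$$
By Cauchy's estimate, the derivative of $K$ at $x+iy$ along any real unit vector is at most $e^{2(\|y\|+1)^2}$ in modulus. This completes (a), and shows that
$$|K(x+iy)-K(x)|\le e^4\|y\|e^{4\|y\|^2}.$$

Now $\mathbb Ee^{8\|Z\|^2}\le(1-16\operatorname{tr}\Sigma)^{-1/2}\le\sqrt2$. The Cauchy–Schwarz inequality gives $|K_\Sigma-K|\le2^{1/4}e^4\sqrt{\operatorname{tr}\Sigma}\le65\sqrt{\operatorname{tr}\Sigma}$. The same moment bound and (15) give uniform integrability, hence joint continuity. By symmetry of $Z$, $K_\Sigma$ is real.

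Finally, let $Z'$ be an independent copy of $Z$. Then $\mathbb EK_\Sigma(X)=\mathbb EK(\nu+Z'+iZ)$. The law of $Z'+iZ$ is invariant under multiplication by $e^{i\vartheta}$. Averaging over $\vartheta$ and applying the mean value property gives $K(\nu)$. ∎
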